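\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Spanning connectivity games are hard\\ on threshold graphs and chain graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the spanning connectivity game of a graph, the players are the edges and a
coalition wins if it connects all the vertices. We prove that computing Banzhaf
values, normalized Banzhaf indices and Shapley-Shubik indices in this game is
\#P-hard, under polynomial-time Turing reductions, on threshold graphs and on
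bipartite chain graphs. The same holds for all-terminal reliability at every
fixed rational edge probability strictly between $0$ and $1$. All graphs are
simple and unweighted. Neither class can be made smaller: on every proper
hereditary subclass, all these problems can be solved in polynomial time. As a
consequence of the hardness results, computing the reliability polynomial is
\#P-hard on every hereditary graph class that is not stable, that is, on every
hereditary class containing arbitrarily large half graphs.
\end{abstract}

\section{Introduction}

This paper asks how simple a network can be while the influence of its links
remains hard to compute. Aziz, Lachish, Paterson and Savani~\cite{ALPS} measure
influence by the voting power of an edge in the \emph{spanning connectivity game
(SCG)}. They showed that Banzhaf values and Shapley-Shubik indices are \#P-hard
to compute in general, and that Banzhaf indices are easy on graphs of bounded
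treewidth. One might hope that dense networks with a rigid structure are easy too.

Consider, for example, a network with a ranked list of hubs, in which each
client is linked to an initial segment of the list. If all the hubs are linked
to one another, the network is a \emph{threshold graph}. If none are, it is a
\emph{chain graph}. Such a network on $n$ vertices is described by a word of $n$
bits, and its spanning trees are counted by a product formula~\cite{Merris,EW}.

We show that, unless $\mathrm{FP}=\#\mathrm{P}$, neither the Banzhaf nor the
Shapley-Shubik indices of these networks can be computed exactly in polynomial
time. This includes the normalized Banzhaf index, whose complexity was left open
in~\cite{ALPS}. The underlying result is that all-terminal reliability is
\#P-hard on both classes for each fixed rational probability $0<p<1$. Forbidding
any one further induced subgraph makes all of these problems easy.

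The usual methods do not apply to these classes. Edges cannot be duplicated or
subdivided, and there is no room for separate gadgets, since even two disjoint
edges cannot occur as an induced subgraph. We use arithmetic instead.
Reliability is a sum over partitions of the hubs, and the clients can be used to
impose congruences on the terms of this sum. With suitable primes, the
congruences force long runs of hubs into a common block, except at certain
periodic positions. The unwanted terms arising there are cancelled by a Legendre
symbol. The runs then act as the items of a number partitioning problem.

Section~\ref{SecRel} reviews related work, and Section~\ref{SecPre} gives
definitions. Section~\ref{SecHard} proves that reliability is hard, and
Section~\ref{SecInd} derives the hardness of the power indices.
Section~\ref{SecPoly} shows that the two classes are minimal.
Section~\ref{SecOther} treats classes that are not stable.
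Section~\ref{SecConc} collects the results and some open problems.

\section{Related work}\label{SecRel}

SCGs were introduced in~\cite{ALPS}, where the Holler and Deegan-Packel indices
are shown to be computable in polynomial time. The nucleolus is also
easy~\cite{Wiretap}. All-terminal reliability is \#P-hard~\cite{PB}, even on
planar graphs~\cite{Vertigan}, although it has a fully polynomial randomized
approximation scheme~\cite{GJ}. Up to a simple factor it is an evaluation of the
Tutte polynomial. The complexity of such evaluations on general graphs was
classified by Jaeger, Vertigan and Welsh~\cite{JVW}, and they are easy for
bounded treewidth~\cite{Andrzejak,Noble}.

The closest work on dense graphs is that of Gim\'enez, Hlin\v{e}n\'y and
Noy~\cite{GHN}. They compute the Tutte polynomial in time $\exp(O(n^{2/3}))$ on
cographs, which include threshold graphs, and in subexponential time on every
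class of bounded clique-width, such as chain graphs. The chromatic polynomial
can be computed in polynomial time on such classes~\cite{MRAG}. Our results show
that the algorithms of~\cite{GHN} cannot be made polynomial even on threshold
graphs or chain graphs, unless $\mathrm{FP}=\#\mathrm{P}$. We know of no earlier
hardness result for reliability on either class.

Several ingredients of the proof are classical. The sum over partitions comes
from the Fortuin-Kasteleyn identity~\cite{FK}. Lemma~\ref{LemFilter} uses
Mahler's expansion~\cite{Mahler}, in the spirit of modulus-amplifying
polynomials~\cite{Toda,BT}. The choice of primes follows the covering
congruences of Erd\H{o}s~\cite{Erdos} and Sierpi\'nski~\cite{Sierpinski}.
Lemma~\ref{LemSquares} adapts the standard reduction to
4-Partition~\cite{GareyJohnson}. Proposition~\ref{PropCochain} uses the orbit
argument familiar from modular counting (see~\cite{FJ}). The use of pendant
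edges in Section~\ref{SecInd} is from~\cite{ALPS}.

\section{Preliminaries}\label{SecPre}

\subsection{Graph theory}

All graphs are finite, simple and nonempty. A class of graphs is
\emph{hereditary} if it is closed under taking induced subgraphs.

\begin{definition}\label{DefWord}
Take a list of vertices, each marked as a \emph{hub} or a \emph{client}. Join
each client to the hubs that precede it in the list, and to no other hub. The
result is
\begin{enumerate}
\item a \emph{threshold graph} if the hubs form a clique and the clients an independent set;
\item a \emph{chain graph} if the hubs and the clients both form independent sets;
\item a \emph{co-chain graph} if the hubs and the clients both form cliques.
\end{enumerate}
\end{definition}

These agree with the usual definitions~\cite{MP}, and the three classes are
hereditary. Chain graphs are also known as difference graphs or Ferrers graphs.

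\begin{definition}
Let $G$ have $m$ edges, and let $N_i$ of its connected spanning subgraphs have
$i$ edges. Put $\omega(G)=\sum_i N_i$. The \emph{reliability polynomial} of $G$ is
$$\Rel(G,p)=\sum_{i=0}^m N_i\,p^i(1-p)^{m-i}.$$
In particular $\omega(G)=2^m\Rel(G,1/2)$.
\end{definition}

\subsection{Coalitional game theory}

\begin{definition}
In the SCG of a connected graph $G=(V,E)$ with at least one edge, a coalition
$S\subseteq E$ is \emph{winning} if $(V,S)$ is connected. The \emph{Banzhaf
value} $\eta_e(G)$ counts the winning coalitions $S$ for which $S\setminus\{e\}$
is not winning. The \emph{Banzhaf index} is
$\beta_e(G)=\eta_e(G)/\sum_{f\in E}\eta_f(G)$. The \emph{Shapley-Shubik index}
$\phi_e(G)$ is the probability that, in a uniformly random ordering of $E$, the
shortest winning initial segment ends with $e$.
\end{definition}

We use two standard identities:
\begin{equation}\label{EqIndices}
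\eta_e(G)=\omega(G)-2\omega(G-e),\qquad
\phi_e(G)=\int_0^1\frac{\Rel(G,p)-\Rel(G-e,p)}{p}\,dp .
\end{equation}
For the first, $\omega(G)-\omega(G-e)$ winning coalitions contain $e$, and
$\omega(G-e)$ of these still win without it. For the second, give the edges
independent uniform arrival times in $[0,1]$, as in~\cite{Owen}. The integrand
is the probability that $e$ is the edge that connects the graph, given that it
arrives at time $p$.

\subsection{Sums over partitions}

For a graph $G=(V,E)$ and parameters $q,y$, let
$$Z_q(G)=\sum_{F\subseteq E}q^{c(F)-1}(y-1)^{|F|},$$
where $c(F)$ is the number of components of $(V,F)$. This is a polynomial in $q$
and $y$ with integer coefficients, and
\begin{equation}\label{EqRel}
\Rel(G,p)=(1-p)^{|E|}Z_0(G)\qquad\text{when } y=1/(1-p).
\end{equation}
For a partition $\pi$ of the vertices of a graph $H$, let $|\pi|$ be its number
of blocks and $e_H(\pi)$ the number of edges that lie within a block. For
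$A\subseteq V(H)$ and $k\ge1$, put
$$x_A(\pi)=q+\sum_{B\in\pi}\bigl(y^{|A\cap B|}-1\bigr),\qquad
w_q(k)=\prod_{i=1}^{k-1}(q-i).$$
Note that $w_q(k)\neq0$ when $q\le0$.

\begin{lemma}\label{LemPotts}
Let $G$ be obtained from $H$ by adding $r\ge0$ pairwise non-adjacent vertices,
with neighbourhoods $A_1,\dots,A_r\subseteq V(H)$. Then
$$Z_q(G)=\sum_{\pi}w_q(|\pi|)\,y^{e_H(\pi)}\prod_{i=1}^r x_{A_i}(\pi),$$
where $\pi$ ranges over the partitions of $V(H)$.
\end{lemma}
\begin{proof}
Both sides are polynomials in $q$, so we may take $q$ to be a positive integer.
Give each $q$-colouring of $G$, proper or not, a factor $y=1+(y-1)$ for every
monochromatic edge. Expanding the product shows that the total weight is
$qZ_q(G)$. Exactly $q\,w_q(|\pi|)$ colourings of $H$ have $\pi$ as their
partition into colour classes. For each of them, summing over the colour of the
$i$th new vertex gives the factor $x_{A_i}(\pi)$.
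\end{proof}

\section{Complexity of computing reliability}\label{SecHard}

Hardness always refers to polynomial-time Turing reductions. For a fixed
rational $p$ we consider the following problem.\\

\noindent
\textbf{Problem}: REL$_p$\\
\textbf{Instance}: Connected graph $G$\\
\textbf{Output}: $\Rel(G,p)$

\begin{theorem}\label{ThmMain}
For every rational $p$ with $0<p<1$, the problem REL$_p$ is \#P-hard on
threshold graphs, and it is \#P-hard on chain graphs.
\end{theorem}

Throughout this section $y=1/(1-p)=a/b$, where $a>b\ge1$ are coprime integers,
and $\mathcal{C}$ is one of the two classes. We put $\varepsilon=1$ for
threshold graphs and $\varepsilon=0$ for chain graphs. Since $Z_0$ vanishes on
disconnected graphs, \eqref{EqRel} shows that an oracle for REL$_p$ on
$\mathcal{C}$ computes $Z_0$ on all of $\mathcal{C}$.

\subsection{Lowering $q$}

We will need $q$ to satisfy several congruences. The first step makes every
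fixed negative integer $q$ available.

\begin{lemma}\label{LemLower}
For every fixed integer $q\le0$, computing $Z_{q-1}$ on $\mathcal{C}$ reduces to
computing $Z_q$ on $\mathcal{C}$.
\end{lemma}
\begin{proof}
We first explain how to force a set into one block. Let $H$ be a graph with $v$
vertices and let $A\subseteq V(H)$ have size $L$. If $A$ lies within a block of
$\pi$, then $x_A(\pi)$ equals $x^*=q-1+y^L$. Otherwise
$$q\le x_A(\pi)\le q+y^{L-1}+y-2,$$
because $t\mapsto y^t-1$ is superadditive and convex. Put $\theta=(1+1/y)/2<1$.
There is a constant $L_0$ such that $x^*>0$ for all $L\ge L_0$, and
$|x_A(\pi)|\le\theta x^*$ in the second case.

Let $Z_q(H;A)$ be the sum of $w_q(|\pi|)y^{e_H(\pi)}$ over the partitions in
which $A$ lies within a block. Add to $H$ an independent set of $K$ vertices,
each with neighbourhood $A$. By Lemma~\ref{LemPotts}, $Z_q$ of the new graph,
divided by $(x^*)^K$, differs from $Z_q(H;A)$ by at most
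$\theta^K v^v(|q|+v)^v y^{v^2}$. Since $Z_q(H;A)$ is an integer multiple of
$b^{-|E(H)|}$, a polynomially large $K$ determines it by rounding. In the same
way, adding $K$ vertices for each of two sets $A,A'$ determines the sum
$Z_q(H;A,A')$ over the partitions in which each of the two sets lies within a
block.

Now let $G\in\mathcal{C}$ have hub set $U$ and client set $W$. Define
$$R(Y,Y')=\sum_{S\subseteq V(G)}Y^{|S\cap W|}\,{Y'}^{|S\cap U|}\,y^{|E(G[S])|}
\sum_{\rho}w_q(|\rho|+1)\,y^{e_{G-S}(\rho)},$$
where $\rho$ ranges over the partitions of $V(G)\setminus S$. Since
$w_q(k+1)=(q-1)w_{q-1}(k)$ for $k\ge1$, we have $R(0,0)=(q-1)Z_{q-1}(G)$. It
therefore suffices to compute $R(0,0)$.

Suppose that $\mathcal{C}$ is the class of threshold graphs. Form $H$ by putting
a set $A$ of $L$ hubs at the front of the list of $G$. These are adjacent to all
of $G$. The $K$ additional vertices are clients placed directly after $A$, so
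the oracle yields
$$Z_q(H;A)=y^{\binom L2}R(y^L,y^L).$$
Interpolation from $|V(G)|+1$ values $L\ge L_0$ gives $R(0,0)$.

Suppose that $\mathcal{C}$ is the class of chain graphs. Form $H$ by putting a
set $A$ of $L$ hubs at the front of the list and a set $A'$ of $L'$ clients at
the end. The additional vertices are $K$ clients directly after $A$ and $K$ hubs
directly before $A'$. The oracle yields
$$Z_q(H;A,A')=y^{LL'}R(y^L,y^{L'})+R'(y^L,y^{L'}).$$
The first term comes from the partitions in which $A$ and $A'$ share a block.
The second comes from the others, and $R'$ is a polynomial of degree at most
$|V(G)|$ that does not depend on $L$ or $L'$. Fix $L'>\max(L_0,|V(G)|)$. The
displayed expression is then a polynomial in $Y=y^L$, whose coefficient of
$Y^{L'}$ is $R(0,y^{L'})$. We find this coefficient by interpolation over $L$. A
second interpolation, over $L'$, gives $R(0,0)$.
\end{proof}

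\subsection{Imposing congruences}

From now on the hubs are $[n]=\{1,\dots,n\}$, in list order, and $\pi$ denotes a
partition of $[n]$. Write
$$x_t(\pi)=x_{[t]}(\pi),\qquad
\mu(\pi)=w_q(|\pi|)\prod_{B\in\pi}y^{\varepsilon\binom{|B|}2}.$$
If $G\in\mathcal{C}$ has $M_t$ clients directly after hub $t$ for each $t$, and
no other clients, then Lemma~\ref{LemPotts} gives
\begin{equation}\label{EqMoments}
Z_q(G)=\sum_\pi\mu(\pi)\prod_{t=1}^n x_t(\pi)^{M_t}.
\end{equation}
For a prime $\ell$, let $\ZZ_{(\ell)}$ be the ring of rationals whose
denominator is not divisible by $\ell$. Congruences modulo powers of $\ell$ are
taken in this ring.

\begin{lemma}\label{LemFilter}
Fix an integer $q$ and primes $p_1,\dots,p_c$, not necessarily distinct. Suppose
that we are given $n$ in unary and, for each $i\le c$,
\begin{enumerate}
\item a power $m_i$ of $p_i$ in unary, and a residue $r_i$;
\item a rational $\gamma_i$ and a set $T_i\subseteq[n]$ such that
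$X_i(\pi)=\gamma_i\prod_{t\in T_i}x_t(\pi)$ lies in $\ZZ_{(p_i)}$ for every $\pi$.
\end{enumerate}
With an oracle for $Z_q$ on $\mathcal{C}$, we can compute exactly, in polynomial
time, the sum of $\mu(\pi)$ over those $\pi$ that satisfy
$X_i(\pi)\equiv r_i\pmod{m_i}$ for all $i$.
\end{lemma}
\begin{proof}
Let $m$ be a power of a prime $\ell$, and let $f$ be the indicator function of a
residue class modulo $m$. Let $\Delta=\sigma-1$, where $(\sigma f)(x)=f(x+1)$.
We have $(\sigma-1)^m\equiv\sigma^m-1\pmod\ell$. So $\Delta^m$ maps each
$m$-periodic integer function to $\ell$ times another such function. Hence
$\ell^h$ divides $\Delta^jf(0)$ whenever $j\ge mh$. By Newton's interpolation
formula, the polynomial
$$F_h(X)=\sum_{j<mh}\Delta^jf(0)\binom Xj$$
satisfies $F_h(x)\equiv f(x)\pmod{\ell^h}$ for all integers $x\ge0$. By
$\ell$-adic continuity, the same holds for all $x\in\ZZ_{(\ell)}$. The
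coefficients of $F_h$ can be computed in time polynomial in $mh$.

Suppose that $C_\pi$ are integers with $\sum_\pi|C_\pi|<\ell^h/2$, and that
$X(\pi)\in\ZZ_{(\ell)}$. The moments $\sum_\pi C_\pi X(\pi)^j$ for $j<mh$
determine $\sum_\pi C_\pi F_h(X(\pi))$. This is congruent modulo $\ell^h$ to the
integer $\sum_\pi C_\pi f(X(\pi))$, whose absolute value is less than
$\ell^h/2$. Thus the moments determine that integer exactly.

We apply this to one variable at a time. Let $f_i$ be the indicator of the $i$th
congruence, and put
$$S_i(j_{i+1},\dots,j_c)=\sum_\pi\mu(\pi)\prod_{k\le i}f_k(X_k(\pi))
\prod_{k>i}X_k(\pi)^{j_k}.$$
By \eqref{EqMoments}, a value of $S_0$ takes one oracle call. To compute a value
of $S_i$, use the previous paragraph with $X=X_i$ and the weights
$\mu\prod_{k<i}f_k(X_k)\prod_{k>i}X_k^{j_k}$, multiplied by a common
denominator. A product of powers of $b$ and of the denominators of the
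$\gamma_k$ will serve. This denominator, and an explicit bound on the sum of the
absolute weights, have bit length polynomial in the input length and
$j_{i+1}+\dots+j_c$. So we need polynomially many moments
$S_{i-1}(j,j_{i+1},\dots,j_c)$, with $j$ polynomially bounded. The recursion has
constant depth $c$, and $S_c$ is the required sum.
\end{proof}

\subsection{Keeping intervals together}

Let $D=192$. We choose eleven primes $\ell_d$, indexed by
$$d\in\{2,4,8,16,32,64\}\cup\{12,24,48,96,192\}.$$
Zsigmondy's theorem~\cite{Zsigmondy} states that for coprime $a>b\ge1$ and
$d\ge3$, with $(a,b,d)\ne(2,1,6)$, some prime divides $a^d-b^d$ but divides no
$a^i-b^i$ with $1\le i<d$. So for each $d\neq2$ in our list there is an odd
prime $\ell_d\nmid ab$ modulo which $y$ has order exactly $d$. If $a+b$ has an
odd prime factor, we take it as $\ell_2$, and then $y$ has order $2$ modulo
$\ell_2$. Otherwise we put $\ell_2=2$ and call $y$ \emph{exceptional}. In either
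case the eleven primes are distinct.

\begin{example}
For $p=1/2$ we have $y=2$. In the order listed, we may take the primes $3$, $5$,
$17$, $257$, $65537$, $641$ and $13$, $241$, $97$, $193$, $2^{64}-2^{32}+1$.
\end{example}

For $1\le j<D$ with $64\nmid j$, let $d(j)$ be the least power of two that does
not divide $j$. Put $d(64)=12$ and $d(128)=24$. Thus $d(j)\nmid j$ in all cases.
Let $\chi$ be the Legendre symbol modulo $\ell_{192}$, and put
$\delta=y^{-1}+y-2=(y-1)^2/y$. We fix an integer $q\le0$ such that
\begin{align}
q+y^j+y-2&\equiv0\pmod{\ell_{d(j)}}\qquad(1\le j<D),\label{EqA}\\
q+y^{-1}+y^2-2&\equiv0\pmod{\ell_{48}},\label{EqB}\\
q+y^{-1}+2y-3&\equiv0\pmod{\ell_{96}},\label{EqC}\\
\chi(q)\chi(q+\delta)&=-1.\label{EqD}
\end{align}
If $y$ is exceptional, we replace the instances of \eqref{EqA} with $j$ odd by
$q\equiv4\pmod8$.

To see that $q$ exists, note that if $d(j)$ is a power of two then
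$y^j\equiv-1\pmod{\ell_{d(j)}}$. So \eqref{EqA} prescribes just one residue for
each prime. The sequence $\delta,2\delta,\dots,(\ell_{192}-1)\delta$ contains
every nonzero residue modulo $\ell_{192}$. Two consecutive terms therefore have
opposite Legendre symbols, which solves \eqref{EqD}. The Chinese remainder
theorem now gives $q$. It depends only on $p$.

Suppose that $[n]$ is divided into consecutive intervals $I_1,\dots,I_r$, each
of length divisible by $D$. A \emph{lap} is a set $\{s+1,\dots,s+D\}\subseteq[n]$
with $D\mid s$. A \emph{joint} is a multiple $t$ of $D$ such that $t$ and $t+1$
lie in the same interval $I_i$.

\begin{definition}\label{DefPass}
A partition $\pi$ \emph{passes} if it satisfies the following tests.
\begin{enumerate}
\item If $t\in[n]$ is not a joint and $t\equiv j+1\pmod D$ with $1\le j<D$, then
$x_t(\pi)\not\equiv0\pmod{\ell_{d(j)}}$. When $y$ is exceptional and $j$ is odd,
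we use $x_t(\pi)/4$ in place of $x_t(\pi)$.
\item If $t$ is a joint, then $x_{t+1}(\pi)$ is nonzero modulo $\ell_{48}$ and
nonzero modulo $\ell_{96}$.
\end{enumerate}
Put $\Psi(\pi)=\prod_{t\text{ a joint}}\chi(q\,x_t(\pi))$ if $\pi$ passes, and
$\Psi(\pi)=0$ otherwise.
\end{definition}

The division by $4$ needs justification. If $y$ is exceptional, then $a+b$ is a
power of two and at least $4$. So $a$ and $b$ are odd, $y\equiv-1\pmod4$ and
$y^2\equiv1\pmod8$. If $j$ is odd then $t$ is even, and so is the number $o_t$
of blocks $B$ with $|B\cap[t]|$ odd. We have $x_t\equiv4+o_t(y-1)\pmod8$. Hence,
for every $\pi$,
\begin{equation}\label{EqExc}
x_t(\pi)/4\in\ZZ_{(2)}\qquad\text{and}\qquad x_t(\pi)/4\equiv1+o_t/2\pmod2 .
\end{equation}

The next lemma is the centre of the proof.

\begin{lemma}\label{LemRigid}
Let $\Phi(\pi)$ depend only on the multiset of block sizes of $\pi$. Then
$\sum_\pi\Psi(\pi)\Phi(\pi)$ equals the sum of $\Phi(\pi)$ over the partitions
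in which each of $I_1,\dots,I_r$ lies within a block.
\end{lemma}
\begin{proof}
Think of the hubs as entering their blocks in the order $1,\dots,n$. The
\emph{state} at time $t$ is the multiset of nonzero residues among the numbers
$|B\cap[t]|\bmod D$, for $B\in\pi$. We read $\{0\}$ and $\{D\}$ as the empty
state. Modulo each of our primes we have $y^D\equiv1$, and so
$$x_t\equiv q+\sum_{j\text{ in the state}}(y^j-1).$$

We first record the effect of the tests. The first test rejects the state
$\{j,1\}$, by \eqref{EqA}. It accepts the state $\{j+1\}$, since the two values
of $x_t$ differ by $(y^j-1)(y-1)$, which is nonzero modulo $\ell_{d(j)}$. When
$y$ is exceptional and $j$ is odd, both facts follow instead from \eqref{EqExc}.
The second test rejects $\{D-1,2\}$ by \eqref{EqB} and rejects $\{D-1,1,1\}$ by
\eqref{EqC}. It accepts $\{1\}$, since the value for this state differs from the
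two rejected values by $(y+1)\delta$ and $\delta$ respectively. These are
nonzero modulo $\ell_{48}$ and $\ell_{96}$.

Let $\pi$ pass. We show by induction that the state at each time $t$ that is not
a joint is $\{t\bmod D\}$. There are three cases.
\begin{enumerate}
\item Suppose that $t$ is the first element of an interval $I_i$. The state at
time $t-1$ is empty, so the state at time $t$ is $\{1\}$.
\item Suppose that the state at time $t-1$ is $\{j\}$, where $1\le j<D$, and
that $t$ is not a joint. If $t$ enters the block with residue $j$, the state
becomes $\{j+1\}$. If it enters any other block, old or new, the state becomes
$\{j,1\}$ and is rejected.
\item Suppose that $t$ is a joint. The state at time $t-1$ is $\{D-1\}$, and we
let $B$ be the block with this residue. If $t$ enters $B$, the state becomes
empty, and at time $t+1$ it is $\{1\}$. If $t$ enters another block, the state
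becomes $\{D-1,1\}$, and we call the joint \emph{crossed}. The state at time
$t+1$ is then $\{1\}$, $\{D-1,2\}$ or $\{D-1,1,1\}$. Only the first is accepted,
so $t+1$ enters $B$.
\end{enumerate}

Now consider a lap $\{s+1,\dots,s+D\}$, and let $B$ be the block with residue
$1$ at time $s+1$. By the three cases, $B$ contains $s+2,\dots,s+D-1$. It
contains $s$ if $s$ is a crossed joint, and otherwise it contains $s+1$. It
contains $s+D+1$ if $s+D$ is a crossed joint, and otherwise it contains $s+D$.
Therefore, exchanging $t$ and $t+1$ at every crossed joint $t$ turns $\pi$ into
a partition in which every lap lies within a block. We call such a partition a
\emph{lap partition}.

For a lap partition $\rho$, let $J(\rho)$ be the set of joints $t$ such that $t$
and $t+1$ lie in different blocks. For $J\subseteq J(\rho)$, let $\rho^J$ be
obtained by exchanging $t$ and $t+1$ for each $t\in J$. We have shown that every
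passing partition has the form $\rho^J$. Conversely, the state of $\rho^J$ is
$\{D-1,1\}$ at the times $t\in J$ and is $\{t\bmod D\}$ at all other times. So
$\rho^J$ passes, and it determines both $J$ and $\rho$.

At a joint $t$, the residue of $x_t(\rho^J)$ modulo $\ell_{192}$ is $q+\delta$
if $t\in J$ and $q$ otherwise. By \eqref{EqD}, $\Psi(\rho^J)=(-1)^{|J|}$. The
exchanges preserve block sizes, so
$$\sum_\pi\Psi(\pi)\Phi(\pi)=\sum_{\rho}\Phi(\rho)\sum_{J\subseteq J(\rho)}(-1)^{|J|}
=\sum_{\rho:\,J(\rho)=\emptyset}\Phi(\rho).$$
The lap partitions with $J(\rho)=\emptyset$ are exactly the partitions in which
each $I_i$ lies within a block.
\end{proof}

\subsection{The reduction}

For numbers $s_1,\dots,s_r$ and $B\subseteq[r]$, write $s(B)=\sum_{i\in B}s_i$.

\begin{lemma}\label{LemSquares}
Let $H$ be a bipartite graph with $k$ edges, equal sides and no isolated
vertices. In polynomial time we can construct positive integers
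$s_1,\dots,s_{3k}$ and $Q$, of magnitude polynomial in $k$, with the following
property. The partitions $\rho$ of $[3k]$ with $\sum_{B\in\rho}s(B)^2=Q$ all
have $k$ blocks, and their number is $\prod_{v\in V(H)}(\deg v-1)!$ times the
number of perfect matchings of $H$.
\end{lemma}
\begin{proof}
Number each side $1,\dots,\nu$. We create $3k$ distinct items, each carrying a
vector $u=(u_0,\dots,u_5)$.
\begin{enumerate}
\item Each edge $ij$ gives an item with vector $(1,0,0,\nu-i,\nu-j,0)$.
\item Each left vertex $i$ gives one \emph{special} item with vector
$(0,1,0,i,0,1)$, and $\deg i-1$ items with vector $(0,1,0,i,0,0)$.
\item Each right vertex $j$ gives one \emph{special} item with vector
$(0,0,1,0,j,0)$, and $\deg j-1$ items with vector $(0,0,1,0,j,1)$.
\end{enumerate}
Let $\tau=(1,1,1,\nu,\nu,1)$. A set $B$ of items has vector sum $u(B)=\tau$
exactly when it consists of an edge $ij$, an item of $i$ and an item of $j$,
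where both or neither of the last two are special. In a partition into such
sets, the edges that receive special items form a perfect matching. Each perfect
matching arises from $\prod_v(\deg v-1)!$ partitions.

For any partition $\rho$, put $\Gamma=\sum_{B\in\rho}u(B)u(B)^{\mathsf T}$. We
claim that $\Gamma=k\tau\tau^{\mathsf T}$ if and only if $u(B)=\tau$ for every
block. The reverse implication is clear. If $\Gamma=k\tau\tau^{\mathsf T}$, then
$\sum_B(z\cdot u(B))^2=0$ for every $z$ orthogonal to $\tau$. So $u(B)=c_B\tau$,
where $c_B=u_0(B)$ is a positive integer. We have $\sum_Bc_B=k$ and
$\sum_Bc_B^2=\Gamma_{00}=k$, so every $c_B$ is $1$.

Put $\Lambda=2(3k\nu)^2+1$. Give an item with vector $u$ the size
$\sum_{\alpha=0}^5u_\alpha\Lambda^{2^\alpha}$, and put
$Q=k\bigl(\sum_\alpha\tau_\alpha\Lambda^{2^\alpha}\bigr)^2$. The exponents
$2^\alpha+2^{\alpha'}$ with $\alpha\le\alpha'$ are distinct, and all entries of
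$\Gamma$ and $k\tau\tau^{\mathsf T}$ are less than $\Lambda/2$. Comparing digits
in base $\Lambda$ shows that $\sum_Bs(B)^2=Q$ if and only if
$\Gamma=k\tau\tau^{\mathsf T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
We reduce from counting perfect matchings in bipartite graphs, which is
\#P-hard~\cite{Valiant}. We may assume that the sides are equal and that no
vertex is isolated. Let $q\le0$ be the constant fixed above. By $|q|$
applications of Lemma~\ref{LemLower}, we may assume an oracle for $Z_q$ on
$\mathcal{C}$.

Take $s_1,\dots,s_{3k}$ and $Q$ from Lemma~\ref{LemSquares}, and put
$S=\sum_is_i$. Let $\ell=\ell_4$, and let $h$ be least with
$\ell^h>\max(S^2,Q)$. Put $N=D\ell^h$ and $z=y^N-1$. The $\ell$-adic valuation
of $y^D-1$ is a constant $g_0\ge1$. Since $\ell$ is odd, the binomial theorem
shows that $z$ has valuation exactly $g=g_0+h$. Both $N$ and $\ell^{3g}$ are
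polynomially bounded.

Let $n=NS$, and divide $[n]$ into intervals of lengths $Ns_1,\dots,Ns_{3k}$. Put
$\Phi(\pi)=\mu(\pi)$ if
\begin{equation}\label{EqFinal}
x_n(\pi)\equiv q+zS+z^2(Q-S)/2\pmod{\ell^{3g}},
\end{equation}
and $\Phi(\pi)=0$ otherwise. This depends only on the block sizes of $\pi$.

We can compute $\sum_\pi\Psi(\pi)\Phi(\pi)$ in polynomial time. Indeed, all the
tests in Definition~\ref{DefPass} that use a given prime hold if and only if the
product of the tested quantities is nonzero modulo that prime. The sign is
$\chi$ of the product of $q\,x_t$ over the joints. So $\Psi$ is a function of
the residues of eleven products of the kind allowed in Lemma~\ref{LemFilter},
and \eqref{EqFinal} is a twelfth congruence. We apply that lemma to each of the
constantly many choices of the eleven residues.

By Lemma~\ref{LemRigid}, this sum equals the sum of $\Phi$ over the partitions
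that keep every interval together. These correspond to the partitions $\rho$ of
$[3k]$. For such a partition,
$$x_n=q+\sum_{B\in\rho}\bigl((1+z)^{s(B)}-1\bigr)
\equiv q+zS+\frac{z^2}2\Bigl(\sum_{B\in\rho}s(B)^2-S\Bigr)\pmod{\ell^{3g}}.$$
Thus \eqref{EqFinal} holds exactly when $\sum_Bs(B)^2\equiv Q\pmod{\ell^g}$.
Both sides are positive and less than $\ell^g$, so this means that
$\sum_Bs(B)^2=Q$. Every such $\rho$ has $k$ blocks and contributes the same
known, nonzero amount
$$w_q(k)\,y^{\varepsilon(N^2Q-NS)/2}.$$
Dividing by this amount and by $\prod_v(\deg v-1)!$ gives the number of perfect
matchings.
\end{proof}

The constant $|q|$ is very large, and so is the degree of the polynomial that
bounds the running time of this reduction. We have not tried to reduce either.

\section{Complexity of computing power indices}\label{SecInd}

Following~\cite{ALPS}, let X stand for BANZHAF-VALUE, BANZHAF-INDEX or SS (the
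Shapley-Shubik index).\\

\noindent
\textbf{Problem}: SCG-X\\
\textbf{Instance}: Connected graph $G$ with at least one edge\\
\textbf{Output}: The quantity X for each edge in the SCG of $G$\\

In a connected threshold or chain graph with at least one edge, the list begins
with a hub. Inserting a client directly after this hub adds a pendant edge, and
the graph stays in its class.

\begin{proposition}\label{PropBanzhaf}
SCG-BANZHAF-INDEX and SCG-BANZHAF-VALUE are \#P-hard on threshold graphs, and
they are \#P-hard on chain graphs.
\end{proposition}
\begin{proof}
The values determine the indices, so it suffices to treat the indices. By
Theorem~\ref{ThmMain} with $p=1/2$, it is enough to compute $\omega(G)$ for a
connected graph $G$ in the class.

Let $G^+$ be $G$ with a pendant edge $g$ added as above. Every winning coalition
of $G^+$ contains $g$. So $\eta_g(G^+)=\omega(G)$, and $\eta_e(G^+)=\eta_e(G)$
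for each edge $e$ of $G$. By \eqref{EqIndices},
$$\frac{\beta_e(G^+)}{\beta_g(G^+)}=1-2\,\frac{\omega(G-e)}{\omega(G)}.$$
Thus one oracle call gives the ratio $\omega(G-e)/\omega(G)$.

If $G$ is a chain graph, some client is adjacent to every hub, and we set one
such client aside. In either class, repeatedly take a remaining client of degree
at least two and delete the edge to its last hub. Each graph obtained is
connected and lies in the class, so the successive ratios are nonzero and can be
computed.

For chain graphs the process ends with a tree, for which $\omega=1$. For
threshold graphs it ends with a clique $K_n$ with pendant edges, for which
$\omega=\omega(K_n)$. This number is given by the recurrence
$$2^{\binom n2}=\sum_{i=1}^n\binom{n-1}{i-1}\omega(K_i)\,2^{\binom{n-i}2}.$$
Dividing the final value by the product of the ratios gives $\omega(G)$.
\end{proof}

\begin{proposition}\label{PropSS}
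SCG-SS is \#P-hard on threshold graphs, and it is \#P-hard on chain graphs.
\end{proposition}
\begin{proof}
Let $G$ be a connected graph in the class with $m\ge1$ edges. Form $G_j$ by
adding $j+1$ pendant edges as above, and let $g$ be one of them. Then
$\Rel(G_j,p)=p^{j+1}\Rel(G,p)$ and $\Rel(G_j-g,p)=0$. By \eqref{EqIndices},
$$\phi_g(G_j)=\int_0^1p^j\,\Rel(G,p)\,dp .$$
For $j=0,\dots,m$, these are linear equations in the coefficients of
$1,p,\dots,p^m$ in $\Rel(G,p)$. Their matrix is the Hilbert matrix with entries
$1/(i+j+1)$, which is nonsingular. Solving the system gives $\Rel(G,p)$ in
polynomial time, and Theorem~\ref{ThmMain} applies.
\end{proof}

\section{Polynomial time cases}\label{SecPoly}

We now show that the two classes cannot be replaced by smaller hereditary ones.
Say that a graph has \emph{$c$ types} if its vertices can be split into at most
$c$ sets, each a clique or an independent set, with all or none of the possible
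edges between any two sets. The next lemma is a standard calculation.

\begin{lemma}\label{LemTypes}
For fixed $c$, the reliability polynomial, Banzhaf values, Banzhaf indices and
Shapley-Shubik indices can be computed in polynomial time on graphs with $c$
types.
\end{lemma}
\begin{proof}
The sets can be found by grouping together vertices that have the same
neighbours apart from each other. Let $v\in S\subseteq V(G)$. Conditioning on
the component of $v$ in a random subgraph of $G[S]$ gives
$$\sum_{T:\ v\in T\subseteq S}\Rel(G[T],p)\,(1-p)^{e(T,S\setminus T)}=1,$$
where $e(T,S\setminus T)$ counts the edges between $T$ and $S\setminus T$. Each
term depends only on how many vertices of each type lie in $S$ and in $T$.
Collecting equal terms gives a recurrence on at most $(|V(G)|+1)^c$ polynomials,
which yields $\Rel(G,p)$. Each graph $G-e$ has $c+2$ types, so the values and
indices follow from \eqref{EqIndices}.
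\end{proof}

\begin{proposition}\label{PropMinimal}
All the quantities in Lemma~\ref{LemTypes} can be computed in polynomial time on
every proper hereditary subclass of the threshold graphs, of the chain graphs,
or of the co-chain graphs.
\end{proposition}
\begin{proof}
Regard the list in Definition~\ref{DefWord} as a word in the letters
$\mathsf{H}$ (hub) and $\mathsf{C}$ (client). Subsequences correspond to induced
subgraphs. Suppose that the subclass omits a graph of the class with $h$
vertices. The word $(\mathsf{HC})^h$ contains every word of length $h$ as a
subsequence, so it is not a subsequence of the word of any member of the
subclass. The word of a member therefore has at most $2h$ maximal runs of equal
letters. Hence the member has $2h$ types.
\end{proof}

\section{Other graph classes}\label{SecOther}

Hardness passes to every class containing one of our two classes. Examples are
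split graphs, interval graphs, cographs, bipartite permutation graphs and
chordal bipartite graphs. For the reliability polynomial there is a more general
statement, which needs one further class.

\begin{proposition}\label{PropCochain}
Computing the reliability polynomial is \#P-hard on co-chain graphs.
\end{proposition}
\begin{proof}
Let $G$ be a connected chain graph with $v\ge2$ vertices, hub set $U$ and client
set $W$. Let $\ell>v^2$ be prime. Replace each client by $\ell$ copies, and make
the hubs and the clients into two cliques. This gives a co-chain graph $G'$.

Treat $y$ as an indeterminate. The reliability polynomial of $G'$ determines
$Z_0(G')\in\ZZ[y]$, and $Z_0(G')\equiv Z_\ell(G')\pmod\ell$. As in
Lemma~\ref{LemPotts}, $Z_\ell(G')$ counts the $\ell$-colourings in which the
first hub has colour $1$, with a factor $y$ for each monochromatic edge.

The group $(\ZZ/\ell\ZZ)^W$ acts on these colourings by rotating the copies of
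each client, and it preserves their weights. Modulo $\ell$ only the fixed
colourings contribute. These are the colourings that come from colourings of
$G$. Suppose that a colouring of $G$ has $i$ monochromatic pairs in $U$, $j$
monochromatic edges and $k$ monochromatic pairs in $W$. Its exponent of $y$ in
$G'$ is
$$|W|\binom\ell2+i+\ell j+\ell^2k .$$
Since $i,j<\ell$, the exponent determines $j$. Collecting the coefficients
according to $j$ gives $Z_\ell(G)$ modulo $\ell$, and hence $Z_0(G)$ modulo
$\ell$. Setting $y=2$ gives $\omega(G)$ modulo $\ell$. As $\omega(G)<2^{v^2}$,
the first $v^2$ primes above $v^2$ determine $\omega(G)$. Now apply
Theorem~\ref{ThmMain}.
\end{proof}

\begin{definition}
A graph \emph{contains a half graph of order $h$} if it has distinct vertices
$a_1,\dots,a_h,b_1,\dots,b_h$ such that $a_ib_j$ is an edge exactly when
$i\le j$. No condition is placed on the edges among the $a_i$ or among the
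$b_j$. A class is \emph{stable} if the orders of the half graphs contained in
its members are bounded (see~\cite{MS}).
\end{definition}

\begin{corollary}\label{CorStable}
Let $\mathcal{H}$ be a hereditary class that is not stable. Then computing the
reliability polynomial is \#P-hard on $\mathcal{H}$. If moreover $\mathcal{H}$
omits some co-chain graph, for instance some clique, then the three problems
SCG-X and the problem REL$_p$, for each rational $0<p<1$, are \#P-hard on
$\mathcal{H}$.
\end{corollary}
\begin{proof}
In a half graph, label each pair $i<j$ by whether $a_ia_j$ is an edge and
whether $b_ib_j$ is an edge. By Ramsey's theorem, one of the four labels occurs
as the only label in half graphs of arbitrarily large order. These induce the
threshold, chain or co-chain graphs with words $(\mathsf{HC})^h$. (If the $a_i$
are independent and the $b_j$ form a clique, reverse the order and take the
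$b_j$ as hubs.) As in Proposition~\ref{PropMinimal}, it follows that
$\mathcal{H}$ contains one of the three classes entirely. The claims now follow
from Theorem~\ref{ThmMain} and Propositions~\ref{PropBanzhaf}, \ref{PropSS}
and~\ref{PropCochain}.
\end{proof}

\section{Conclusion}\label{SecConc}

Nested neighbourhoods are enough to make reliability and the standard power
indices hard to compute. Unless $\mathrm{FP}=\#\mathrm{P}$, threshold graphs and
chain graphs are minimal hereditary classes on which this happens.
Table~\ref{TableResults} lists the results.

Our argument for co-chain graphs needs the whole reliability polynomial. We
leave open the complexity of the power indices, and of REL$_p$, on that class.
Hardness there would remove the extra hypothesis from Corollary~\ref{CorStable}.
It also remains to determine which stable hereditary classes are easy. Stability
alone is not sufficient, since planar graphs form a stable class.

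\begin{table}[ht]
\centering
\small
\caption{Summary of results ($p$ is a fixed rational with $0<p<1$)}
\label{TableResults}
\begin{tabular}{|l|p{5.4cm}|c|}\hline
Problem&Input&Complexity\\ \hline\hline
REL$_p$&Threshold graphs; chain graphs&\#P-hard\\ \hline
SCG-BANZHAF-VALUE&Threshold graphs; chain graphs&\#P-hard\\ \hline
SCG-BANZHAF-INDEX&Threshold graphs; chain graphs&\#P-hard\\ \hline
SCG-SS&Threshold graphs; chain graphs&\#P-hard\\ \hline
Reliability polynomial&Any hereditary class that is not stable&\#P-hard\\ \hline
All of the above&Any proper hereditary subclass of the threshold, chain or co-chain graphs&FP\\ \hline
REL$_p$ and SCG-X&Co-chain graphs&?\\ \hline
\end{tabular}
\end{table}

\end{document}
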